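# Sound Temporal Logic Robustness with Gradient Allocation Independent of Horizon and Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsemax robustness of Damera, Matheu, Baras and Belta is a smooth lower bound on the robustness of a Signal Temporal Logic (STL) specification. At a single minimum or maximum, its gradient weight on the extreme operands is bounded below independently of the horizon. We show that nesting can destroy this property: under an always operator over a disjunction, the only violating sample can receive weight zero. We then obtain the property for whole specifications. For every bounded discrete-time specification and every $\varepsilon>0$, a shifted Lasry–Lions envelope lies below the robustness by at most $\varepsilon$, and its gradient with respect to the predicate values is $(1/\varepsilon)$-Lipschitz in the Euclidean norm. We prove that, if every repair of a violation must raise $k$ predicate values by at least $\Delta$, this gradient gives weight at least $\min\{1,k\Delta/(2\varepsilon)\}$ to the values responsible for the violation. No constant depends on the horizon or the depth. At this Lipschitz constant, neither $\varepsilon$ nor $2\varepsilon$ can be lowered uniformly over specifications. The envelope is the value of a convex program. If no temporal operator occurs under an always or in the left operand of an until, $O((\varepsilon/\eta)^2)$ graph passes and sorts approximate it from below within $\eta\le\varepsilon$. For other specifications the same holds for a variant with the same error and weight bounds and a larger Lipschitz constant.

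## I. Introduction

A first-order solver learns where a trajectory violates an STL specification from the gradient of a smoothed robustness. The exact robustness is a nested expression of minima and maxima of predicate values [2], [3], and the usual smoothing replaces each extremum separately. Damera et al. [1] ask two things of the result. It should lie below the exact robustness, and its gradient should keep weight on the violating samples as the horizon grows.

Their answer uses sparsemax operators with a parameter $\gamma$. They prove that $k$ operands lying a gap $\Delta$ beyond all others receive weight at least $\min\{1,k\Delta/\gamma\}$. At an error of $\varepsilon$ per node, this is at least $\min\{1,k\Delta/(4\varepsilon)\}$, and the bound tends to $\min\{1,k\Delta/(2\varepsilon)\}$ on long windows. The theorem concerns one node and the smoothed values of its children. The error bounds of the nodes add up along the depth of the formula.

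Consider a robot that must, at every sample, be far from a person or move slowly. At one sample it is slightly too near and slightly too fast. At all the others it is just far enough and much too fast. Relative to the exact maximum, a smooth maximum is higher when its operands tie than when one dominates. After the disjunctions are smoothed, the violating sample can therefore look safer than the satisfying ones. The outer minimum then obeys the theorem of [1] and gives its whole weight to the wrong samples.

We smooth the specification as a whole. We apply a sparsemax minimum to each set of predicate values that would certify the specification, take the best such set, and regularize once. Our contributions are as follows.

**1) Gradient allocation at the root.** For every bounded discrete-time specification, we obtain a lower bound with total error $\varepsilon$ and a $(1/\varepsilon)$-Lipschitz gradient in the Euclidean norm of the predicate values. Its weight on the values responsible for a violation is at least $\min\{1,k\Delta/(2\varepsilon)\}$ whenever every repair must raise $k$ values by at least $\Delta$ (Theorems 1 and 2). No gap between violating and satisfying samples is assumed.

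**2) Matching limits.** At this Lipschitz constant, no smoothing improves either constant on all specifications (Theorem 3). Node-wise smoothings with gradients in the simplex have no horizon-independent weight bound if the Lipschitz constant at a binary disjunction stays bounded (Proposition 2).

**3) Evaluation with sound iterates.** An iterative scheme approximates the value and gradient, and every iterate is a lower bound on the robustness (Theorem 4). The number of graph passes for a given accuracy of the value is independent of horizon and depth. For a general specification the scheme evaluates a variant whose Lipschitz constant is multiplied by a leaf multiplicity. This multiplicity is one for both example specifications of [1].

## II. Related Work

Log-sum-exp (LSE) robustness was introduced in [4], a sound variant in [5], and the accumulation of node errors was analyzed in [6]. Generalized-mean measures [7], [8] preserve the sign of the robustness rather than bounding it from below. The closest work is [1], which builds on sparsemax [9] and regularized maxima [10]. Its authors remark that a zero derivative at an inner node can hide a sample. In our obstruction the weight is lost at the outer node, and the LSE is affected as well. Their subsequent paper [11] exploits the sparsity of the same node-wise operators in second-order solvers. Exact reformulations [12], [13] avoid smoothing error by adding decision variables. We know of no earlier smooth lower bound with a weight guarantee at the root of an arbitrary specification.

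Our regularization is classical. In its basic form it is the double envelope of Lasry and Lions [14]. The smoothness of that envelope, and of Moreau envelopes of weakly convex functions, is known [15], [16]. The error and smoothness estimates in Theorem 1 are instances of this theory, proved here for completeness. The new results concern where the gradient goes and the optimality of the constants for nested extrema. For convex smoothings of sublinear functions, including a single maximum, the best trade-off between error and smoothness is determined in [17].

Certificates and responsible leaves are closely related to the temporal implicants of trace diagnostics [18], and implicants are used for synthesis in [13]. Our evaluation scheme applies the averaging of quadratic lower models [19], [20], with a standard min-sum pass over the graph (compare [21]).

## III. Problem Formulation

### A. Specifications and exact robustness

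We use the sampled semantics of [1]. A specification is in negation normal form. It is built from predicates and their negations with $\wedge$, $\vee$, $\mathbf G_I$, $\mathbf F_I$ and $\mathbf U_I$, where $I$ is a finite window of sample offsets. The operators $\wedge$ and $\mathbf G_I$ are evaluated by minima, $\vee$ and $\mathbf F_I$ by maxima, and
$$\rho_t^{\phi\mathbf U_I\psi}=\max_{j\in I}\min\{\rho^\psi_{t+j},\rho^\phi_t,\dots,\rho^\phi_{t+j}\}.$$

This gives a finite rooted acyclic *evaluation graph* $\mathcal G$ of minima and maxima, with $|\mathcal G|$ nodes and edges in total. It has one leaf for each occurrence of a predicate and each sample at which that occurrence is read. The signed leaf values form a vector $z\in\mathbb R^n$. We write $\rho_v(z)$ for the value of node $v$ and $\rho(z)$ for the value of the root. Norms are Euclidean, the simplex is the set of probability vectors, and $p(C)=\sum_{\ell\in C}p_\ell$.

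A *certificate* of a node is a tree obtained by unfolding the graph from that node. Each copy of a minimum keeps all its children, and each copy of a maximum keeps one. By induction, $\rho_v(z)\ge\tau$ if and only if $v$ has a certificate whose leaves all have value at least $\tau$. When no node is named, we mean the root.

### B. Constrained trajectory optimization

The controls $U$ determine the leaf values $z(U)$. The solver minimizes a cost subject to $f(z(U))\ge c$, where $f$ is a differentiable substitute for $\rho$. If $f\le\rho$, every feasible trajectory has exact robustness at least $c$. The gradient of the constraint is $\sum_\ell p_\ell\nabla_Uz_\ell$ with $p=\nabla f(z)$. We call $p(C)$ the *weight* on a set $C$ of leaves.

### C. Three requirements on the smoothing

**Definition 1.** The function $f$ has *budget* $B$ if $\rho-B\le f\le\rho$ on $\mathbb R^n$. It has *curvature* $L$ if $\nabla f$ is $L$-Lipschitz.

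A negative leaf need not contribute to a violation, because it may lie under a satisfied disjunction. We do not count the weight on such leaves. Fix a level $\tau$, for instance $0$ or the margin $c$.

**Definition 2.** A node $v$ is *deficient* if $\rho_v(z)<\tau$. Let $V_\tau(z)$ be the set of deficient leaves. A leaf is *responsible* if it is joined to the root by a path all of whose nodes are deficient. The responsible leaves form a set $R_\tau(z)\subseteq V_\tau(z)$.

For an integer $k\ge1$ and $\Delta>0$, the vector $z$ is a *$(k,\Delta)$-violation* at level $\tau$ if every certificate contains $k$ distinct leaves with $z_\ell\le\tau-\Delta$. The function $f$ has *allocation scale* $\Gamma>0$ if, at every level and every such violation,
$$\sum_{\ell\in R_\tau(z)}\partial_\ell f(z)\ge\min\{1,k\Delta/\Gamma\}.\tag{1}$$

Equivalently, $z$ is a $(k,\Delta)$-violation if every $z'$ with $\rho(z')\ge\tau$ exceeds $z$ by at least $\Delta$ in at least $k$ coordinates. Every $z$ with $\rho(z)<\tau$ is a $(1,\tau-\rho(z))$-violation, so (1) applies to every violating trajectory.

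For a single minimum whose $k$ smallest children lie at least $\Delta$ below the rest, take $\tau$ to be the smallest of the rest. Then (1) is the bound of [1] with $\Gamma=\gamma$.

**Problem 1.** Find, for every specification, a smoothing whose

- (R1) budget,
- (R2) allocation scale, and
- (R3) curvature

are bounded by constants that do not depend on the specification or its horizon. Determine the best constants.

Requirement (R3) fixes the units. Replacing $f(z)$ by $bf(z/b)$ with $b>0$ multiplies $B$ and $\Gamma$ by $b$ and divides $L$ by $b$. The quantities to minimize are therefore $BL$ and $\Gamma L$.

## IV. The Certificate Envelope

### A. The construction

Fix $\varepsilon>0$ and an integer $M\ge1$. The case $M=1$ solves Problem 1, and larger values are needed only in Section IV-F. Put
$$\lambda=\frac{\varepsilon}{M},\qquad\kappa=\frac1{2\lambda}=\frac{M}{2\varepsilon}.$$

To each certificate associate the vector $a$ whose entry $a_\ell$ is the number of copies of leaf $\ell$, truncated at $M$. Let $\mathcal A$ be the finite set of these vectors. With $m_a(y)=\min\{y_\ell:a_\ell>0\}$, we have $\rho(y)=\max_{a\in\mathcal A}m_a(y)$. Define
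$$h_a(y)=\max_{s\in\mathbb R}\Bigl[s-\frac1{4\varepsilon}\sum_\ell a_\ell(s-y_\ell)_+^2\Bigr].\tag{2}$$

The objective is concave in $s$. Its unique maximizer $s_a=s_a(y)$ is the threshold at which the numbers
$$q_{a,\ell}(y)=\frac{a_\ell(s_a-y_\ell)_+}{2\varepsilon}\tag{3}$$
sum to one. For $M=1$, the function $h_a-\varepsilon$ is the sparsemax lower minimum of [1] on the leaves of the certificate, with $\gamma=2\varepsilon$.

**Proposition 1 (One certificate).** *The function $h_a$ is differentiable with gradient $q_a$, the function $h_a+\frac\kappa2\|\cdot\|^2$ is convex, and*
$$m_a\le h_a\le m_a+\varepsilon,\qquad h_a\le s_a\le m_a+2\varepsilon.\tag{4}$$

*Proof.* Taking $s=m_a$ in (2) gives $h_a\ge m_a$. Keeping only the penalty of a smallest leaf gives $h_a\le m_a+\max_u(u-u_+^2/(4\varepsilon))=m_a+\varepsilon$. The penalty is nonnegative, so $h_a\le s_a$. The entry of (3) at a smallest leaf is at most one, so $s_a\le m_a+2\varepsilon$.

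The maximizer is unique and locally bounded, so the envelope theorem gives $\nabla h_a=q_a$. Since $a_\ell\le M$, each function $y_\ell\mapsto My_\ell^2-a_\ell(s-y_\ell)_+^2$ is convex. Hence $h_a+\frac\kappa2\|\cdot\|^2$ is a maximum of convex functions. ∎

The *certificate envelope* is
$$\widetilde\rho(z)=\min_{y\in\mathbb R^n}J_z(y),\qquad J_z(y)=H(y)+\kappa\|y-z\|^2-\varepsilon,\qquad H=\max_{a\in\mathcal A}h_a.\tag{5}$$
By Proposition 1, $J_z$ is $\kappa$-strongly convex. We call $a$ *active* at $y$ if $h_a(y)=H(y)$.

For $M=1$ we have $H(y)=\max_x[\rho(x)-\|x-y\|^2/(4\varepsilon)]$. In that case $\widetilde\rho+\varepsilon$ is a Lasry–Lions envelope of $\rho$ with parameters $2\varepsilon$ and $\varepsilon$.

### B. A lower bound at every depth

We use two standard facts [22]. First, if $K:\mathbb R^n\to\mathbb R$ is convex, then $\min_y[K(y)+\frac\kappa2\|y-w\|^2]$ has a unique minimizer $P(w)$. The minimum value has gradient $\kappa(w-P(w))$ in $w$, and $2P-\mathrm{id}$ is nonexpansive. Second, the subdifferential of a finite maximum of differentiable convex functions is the convex hull of the gradients of those that attain it.

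**Theorem 1 (Lower bound).** *On every evaluation graph, $\widetilde\rho$ has budget $\varepsilon$ and curvature $M/\varepsilon$. Its gradient at $z$ is the unique vector $p$ that can be written as*
$$p=\sum_{a\text{ active at }y}\alpha_a\,q_a(y),\qquad y=z-\lambda p,\tag{6}$$
*with $\alpha_a\ge0$ and $\sum_a\alpha_a=1$. In particular, $p$ lies in the simplex. Moreover, $p_\ell=0$ whenever $|z_\ell-\rho(z)|\ge2\varepsilon$.*

*Proof.* By (4), $\widetilde\rho(z)\le J_z(z)\le\rho(z)$. For the other side, choose $a$ with $m_a(z)=\rho(z)$ and take $s=\rho(z)$ in (2). On the support of $a$ we have $(s-y_\ell)_+\le|z_\ell-y_\ell|$. Thus, for every $y$,
$$H(y)\ge\rho(z)-\tfrac\kappa2\|y-z\|^2,\qquad J_z(y)\ge\rho(z)-\varepsilon+\tfrac\kappa2\|y-z\|^2.\tag{7}$$
This proves the budget.

The function $K=H+\frac\kappa2\|\cdot\|^2$ is convex, and
$$J_z(y)=K(y)+\tfrac\kappa2\|y-2z\|^2-\kappa\|z\|^2-\varepsilon.$$
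The minimizer is therefore $y=P(2z)$, and
$$\nabla\widetilde\rho(z)=2\kappa(z-y)=-\kappa\,(2P-\mathrm{id})(2z).$$
This map is Lipschitz with constant $2\kappa=M/\varepsilon$. The subdifferential $\partial K(y)$ is $\kappa y$ plus the convex hull of the active $q_a(y)$. Hence (6) is the optimality condition $0\in\partial J_z(y)$, which has exactly one solution $y$.

Finally, suppose $p_\ell>0$, and choose an active $a$ with $q_{a,\ell}\ge p_\ell$. By (3), $0<\lambda p_\ell\le(s_a-y_\ell)/2$. Since $y\le z$,
$$z_\ell=y_\ell+\lambda p_\ell<s_a\le m_a(y)+2\varepsilon\le\rho(z)+2\varepsilon.$$
By (4), (7) and $\|p\|\le1$, we also have $z_\ell\ge m_a(y)\ge H(y)-\varepsilon\ge\rho(z)-\lambda/4-\varepsilon>\rho(z)-2\varepsilon$. ∎

The sum of node errors along a path in [1] is thus replaced by a single $\varepsilon$. If the leaves are themselves under-approximated by at most $e$, the total error is at most $\varepsilon+e$, because $\rho$ is monotone and nonexpansive in the maximum norm.

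### C. Node-wise smoothing under a disjunction

The failure described in the introduction affects a whole class of smoothings, which includes sparsemax and the sound LSE of [1].

**Proposition 2 (Loss of weight).** *For $m\ge2$, smooth $\mathbf G_{[0,m-1]}(\mu_1\vee\mu_2)$ by*
$$f(z)=S^-\bigl(S^+(z_{11},z_{12}),\dots,S^+(z_{m1},z_{m2})\bigr),$$
*where $S^-$ and $S^+$ are differentiable with gradients in the simplex, and $\nabla S^+$ is $L$-Lipschitz with $L>0$. Then there is a $z$ with $\rho(z)\le-1/(8L)$ at which the weight on $R_0(z)$ is at most $1/m$. Consequently, any allocation scale of $f$ satisfies $\Gamma L\ge m/8$.*

*Proof.* One partial derivative of $S^+$ at the origin is at least $1/2$, say the second. With $r=1/(2L)$,
$$\delta:=S^+(0,0)-S^+(0,-r)\ge\frac r2-\frac{Lr^2}2=\frac1{8L}.$$
The partial derivatives of $S^+$ sum to one, so $S^+(-\delta,-\delta)=S^+(0,-r)$. Call this value $b$. Some index $i$ satisfies $\partial_iS^-(b,\dots,b)\le1/m$.

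Give sample $i$ the values $(-\delta,-\delta)$ and every other sample the values $(0,-r)$. Then $\rho=-\delta$, and $R_0$ consists of the two leaves of sample $i$. Their weight is $\partial_iS^-(b,\dots,b)$. If (1) holds, then $\delta/\Gamma\le1/m$. ∎

### D. Gradient allocation at the root

The proof of the main theorem uses the graph only through the following lemma. Write $V=V_\tau(z)$ and $R=R_\tau(z)$.

**Lemma 1 (Exchange).** *For every $a\in\mathcal A$ there is an $a'\in\mathcal A$ with $a'_\ell\le a_\ell$ on $R$ and $a'_\ell=0$ on $V\setminus R$.*

*Proof.* Take a certificate with vector $a$. On each branch from the root, stop at the first node that is not deficient, if there is one. Replace its subtree by a certificate of that node whose leaves all have value at least $\tau$.

A copy of a deficient leaf in the new tree lies outside the replaced subtrees. It was therefore present in the old tree, and all its ancestors are deficient. So the counts on $V\setminus R$ are zero and those on $R$ have not increased. Truncation at $M$ preserves both statements. ∎

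**Theorem 2 (Gradient allocation at the root).** *On every evaluation graph and for every $M\ge1$, the function $\widetilde\rho$ has allocation scale $2\varepsilon$. That is, at every $(k,\Delta)$-violation at level $\tau$,*
$$\sum_{\ell\in R_\tau(z)}\partial_\ell\widetilde\rho(z)\ge\min\Bigl\{1,\frac{k\Delta}{2\varepsilon}\Bigr\}.$$

*Proof.* Decreasing $\Delta$ preserves the hypothesis, so we may assume $k\Delta\le2\varepsilon$. Take $p$, $y$ and $\alpha$ as in (6), and evaluate all $s_a$ and $q_a$ at $y$. The active certificates may have different thresholds. Define their excess over the level, and its mean, by
$$\sigma_a=(s_a-\tau)_+,\qquad\sigma=\sum_a\alpha_a\sigma_a.$$

We first bound how far a leaf outside $V$ is lowered in passing from $z$ to $y$. If $z_\ell\ge\tau$, then $(s_a-y_\ell)_+\le\sigma_a+\lambda p_\ell$. By (3), (6) and $\lambda M=\varepsilon$,
$$\lambda p_\ell\le\tfrac12(\sigma+\lambda p_\ell).$$
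Hence $\lambda p_\ell\le\sigma$, and
$$y_\ell\ge\tau-\sigma\qquad\text{for all }\ell\notin V.\tag{8}$$

Next we show that every active $a$ satisfies
$$q_a(R)\ge\frac{k(\Delta+\sigma_a-\sigma)}{2\varepsilon}.\tag{9}$$
Let $a'$ be given by Lemma 1.

*Case 1: $s_a\le\tau-\sigma$.* Then $\sigma_a=0$, and by (8) the terms $(s_a-y_\ell)_+$ vanish outside $V$. Suppose $q_a$ had a positive entry in $V\setminus R$. At $s=s_a$, the penalty in (2) would then be strictly smaller for $a'$ than for $a$. This would give $h_{a'}(y)>h_a(y)$, although $a$ is active. So $q_a(R)=1\ge k\Delta/(2\varepsilon)$, which implies (9).

*Case 2: $s_a>\tau-\sigma$.* Then $s_a-\tau\ge\sigma_a-\sigma$, whether or not $s_a\ge\tau$. The support of $a'$ contains $k$ leaves with $z_\ell\le\tau-\Delta$. These are deficient, so by Lemma 1 they lie in $R$ and in the support of $a$. Since $y\le z$, each of them has
$$q_{a,\ell}\ge\frac{s_a-\tau+\Delta}{2\varepsilon}\ge\frac{\Delta+\sigma_a-\sigma}{2\varepsilon}.$$
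Summing over these leaves gives (9).

Now average (9) with the coefficients $\alpha_a$. The terms $\sigma_a-\sigma$ cancel, and $p(R)\ge k\Delta/(2\varepsilon)$. ∎

In particular, a trajectory with robustness $-\delta<0$ has weight at least $\min\{1,\delta/(2\varepsilon)\}$ on its responsible leaves, whatever the specification.

If all deficient leaves are counted, violations of unequal depth add up. Let
$$D_\tau(z)=\min_{a\in\mathcal A}\sum_{\ell:\,a_\ell>0}(\tau-z_\ell)_+ .$$
This is the $\ell_1$ distance from $z$ to $\{\rho\ge\tau\}$, and it is at least $k\Delta$ at a $(k,\Delta)$-violation.

**Proposition 3 (Unequal depths).** *For every $a\in\mathcal A$ and every vector $p\ge0$, the vector $q=q_a(z-\lambda p)$ satisfies*
$$q(V^c)\le\max\Bigl\{1-\frac{D_\tau(z)}{2\varepsilon},\ \frac{p(V^c)}2\Bigr\}.\tag{10}$$
*The weight of $\widetilde\rho$ on $V$ is at least $\min\{1,D_\tau(z)/(2\varepsilon)\}$.*

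*Proof.* If $s_a\ge\tau$, each deficient leaf in the support of $a$ has $q_\ell\ge(\tau-z_\ell)/(2\varepsilon)$, so $q(V)\ge D_\tau(z)/(2\varepsilon)$. If $s_a<\tau$, each $\ell\notin V$ has $q_\ell\le M\lambda p_\ell/(2\varepsilon)=p_\ell/2$. This proves (10).

For $p=\nabla\widetilde\rho(z)$, averaging as in (6) bounds $p(V^c)$ by the right side of (10). Hence either $p(V^c)=0$ or $p(V^c)\le1-D_\tau(z)/(2\varepsilon)$. ∎

**Remark 1 (A single node).** Let $M=1$. For a single minimum, (6) reduces to $p_\ell=(s-z_\ell)_+/\varepsilon$ with a common threshold $s$. For a single maximum, $H(y)=\max_\ell y_\ell+\varepsilon$, so $\widetilde\rho$ is the Moreau envelope of the maximum. In both cases the gradient is the sparsemax projection with $\gamma=\varepsilon$, and the single-node weight bounds of [1] hold with that parameter.

### E. Optimality of the constants

For $M=1$, Theorems 1 and 2 give $BL=1$ and $\Gamma L=2$. Specifications of depth two already force both values. The competing functions below need not be monotone or built node by node.

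**Theorem 3 (Optimal constants).** *Let $\rho_N(z)=\min_{i\le N}\max_{j\le N}z_{ij}$, the robustness of $\mathbf G_{[0,N-1]}(\mu_1\vee\dots\vee\mu_N)$. Fix $B\ge0$ and $L>0$, and suppose that every $\rho_N$ has a smoothing with budget $B$ and curvature $L$. Then $BL\ge1$. If these smoothings also have a common allocation scale $\Gamma$, then $\Gamma L\ge2$.*

*Proof.* Let $N=2r$, and let $f$ be the smoothing of $\rho_N$. Average $f$ over the group generated by permutations of the rows and permutations within each row. This preserves the budget, the curvature and (1), so we may assume that $f$ is invariant.

For a unit vector $u$,
$$\langle\nabla f(z),u\rangle-L/2\le f(z+u)-f(z)\le1+B.$$
Thus $\|\nabla f\|\le C:=1+B+L/2$. Suppose the symmetries that fix $z$ carry some coordinate to at least $r$ different coordinates. The partial derivatives at these coordinates are equal, so each is at most $\zeta:=C/\sqrt r$ in absolute value.

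Fix $d>0$. For $0\le i\le r$, let $z^i$ have its first $i$ rows zero and every other row equal to $(0,-d,\dots,-d)$. For $1\le i\le r$, obtain $w^i$ from $z^{i-1}$ by lowering the first entry of row $i$ to $-d$.

At $z^{i-1}$, this entry can be exchanged with the first entries of at least $r$ identical rows. At $w^i$, it can be exchanged with every entry of its own row. Its partial derivative is therefore at most $\zeta$ at both ends of the segment, and at most $\zeta+L\min\{x,d-x\}$ at distance $x$ from one end. Integrating gives
$$f(z^{i-1})-f(w^i)\le\frac{Ld^2}4+\zeta d.\tag{11}$$

Since $\rho_N(z^0)=0$ and $\rho_N(w^1)=-d$, the left side for $i=1$ is at least $d-B$. Take $d=2/L$ and let $r\to\infty$. This gives $B\ge1/L$.

For the second claim take $d=\Gamma$. Move from $w^i$ to $z^i$ by raising all entries of row $i$ together. When they equal $-\Delta$ with $0<\Delta\le\Gamma$, the point is a $(1,\Delta)$-violation at level zero. The other rows have maximum zero, so $R_0$ is exactly row $i$. By (1), the derivative of $f$ along the path is at least $\Delta/\Gamma$. Hence $f(z^i)-f(w^i)\ge\Gamma/2$.

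Combine this with (11) and sum over $i$. Since $\rho_N(z^r)=\rho_N(z^0)$,
$$B\ge f(z^r)-f(z^0)\ge r\Bigl(\frac\Gamma2-\frac{L\Gamma^2}4-\zeta\Gamma\Bigr).$$
Dividing by $r$ and letting $r\to\infty$ gives $\Gamma L\ge2$. ∎

On a single minimum, the operator of [1] has curvature $1/\gamma$, budget $\gamma/2$ and allocation scale $\gamma$. Passing from that operator to arbitrary specifications therefore doubles both products, and the loss does not grow with the depth.

### F. Evaluation

The set $\mathcal A$ can be exponentially large, but it need not be listed. Let $M_{\mathcal G}$ be the largest number of copies of one leaf in one certificate, and assume $M\ge M_{\mathcal G}$, so that no count is truncated. Given leaf costs $c_\ell$, a forward pass computes $\min_a\sum_\ell a_\ell c_\ell$ by adding at minimum nodes and minimizing at maximum nodes. A reverse pass returns the counts of a minimizer. Each pass takes $O(|\mathcal G|)$ arithmetic operations.

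**Remark 2 (Multiplicity).** Let $M(\phi)$ be the value of $M_{\mathcal G}$ for $\phi$, and let $w(\phi)$ be the largest sample offset that $\phi$ reads. A certificate keeps one child of each maximum, and different occurrences have different leaves. Hence $\wedge$, $\vee$ and $\mathbf F_I$ do not increase the largest multiplicity of their operands. A given leaf is read by $\phi$ from at most $w(\phi)+1$ starting samples, so
$$M(\mathbf G_I\phi)\le(w(\phi)+1)M(\phi),\qquad M(\phi\,\mathbf U_I\psi)\le\max\{(w(\phi)+1)M(\phi),\,M(\psi)\}.$$
Neither bound depends on $I$. In particular, $M_{\mathcal G}=1$ if no temporal operator occurs under an always or in the left operand of an until. This covers the unicycle and manipulator specifications of [1].

Fix a tolerance $0<\eta\le\varepsilon$. Start from $p_0=0$ and $v_0=\rho(z)-\varepsilon$. At step $t\ge0$, put $y_t=z-\lambda p_t$. Maximize the bracket of (2) at $y_t$ over $a\in\mathcal A$ and over the grid $s=\rho(y_t)+j\eta$, with integers $0\le j\le2\varepsilon/\eta$. Let $a_t$ be a maximizing vector, and set
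$$\theta_t=\frac2{t+4},\qquad g_t=q_{a_t}(y_t)-p_t,\qquad b_t=h_{a_t}(y_t)+\frac\lambda2\|p_t\|^2-\varepsilon.$$
The update is
$$p_{t+1}=p_t+2\theta_tg_t,\qquad v_{t+1}=(1-\theta_t)v_t+\theta_tb_t-\lambda\theta_t^2\|g_t\|^2.\tag{12}$$

**Theorem 4 (Evaluation).** *Let $M\ge M_{\mathcal G}$. Each step takes $O(|\mathcal G|\varepsilon/\eta+n\log n)$ arithmetic operations. For every $t\ge1$,*
$$\frac{\varepsilon}{4M}\|p_t-\nabla\widetilde\rho(z)\|^2\le\widetilde\rho(z)-v_t\le\eta+\frac{8\varepsilon}{t+4}.\tag{13}$$
*In particular, $v_t\le\rho(z)$. The vector $p_t$ lies in the simplex, and $p_t(V_\tau(z))\ge\min\{1,D_\tau(z)/(2\varepsilon)\}$ at every level $\tau$.*

*Proof.* Each grid point needs one min-sum pass, and one sort gives the threshold in (3). This proves the operation count.

By (4), the threshold of a certificate active at $y_t$ lies in $[\rho(y_t),\rho(y_t)+2\varepsilon]$. Rounding it down to the grid loses at most $\eta$ and does not increase the penalty. Thus $h_{a_t}(y_t)\ge H(y_t)-\eta$, and
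$$b_t\ge J_z(y_t)-\eta\ge\widetilde\rho(z)-\eta.$$

Since $2\theta_0=1$ and $2\theta_t\le1$, every $p_t$ with $t\ge1$ lies in the simplex, and $\|g_t\|^2\le2$ for all $t$. Induction with (10) gives $p_t(V^c)\le(1-D_\tau(z)/(2\varepsilon))_+$, which is the last claim.

We now show by induction that
$$J_z(y)\ge v_t+\tfrac\kappa2\|y-y_t\|^2\qquad\text{for all }y.\tag{14}$$
For $t=0$ this is (7). The function $h_{a_t}+\kappa\|\cdot-z\|^2-\varepsilon$ lies below $J_z$ and is $\kappa$-strongly convex. At $y_t$ it has value $b_t$ and gradient $g_t$. Therefore
$$J_z(y)\ge b_t+\langle g_t,y-y_t\rangle+\tfrac\kappa2\|y-y_t\|^2.$$
Add $\theta_t$ times this inequality to $1-\theta_t$ times (14), and complete the square. The resulting quadratic has centre $y_t-\theta_tg_t/\kappa=y_{t+1}$ and minimum $v_{t+1}$. This proves (14). Evaluating (14) at the minimizer $z-\lambda\nabla\widetilde\rho(z)$ gives the left inequality of (13).

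Finally, $e_t=\widetilde\rho(z)-v_t-\eta$ satisfies $e_0\le\varepsilon$ and $e_{t+1}\le(1-\theta_t)e_t+2\varepsilon\theta_t^2$. If $e_t\le8\varepsilon/(t+4)$, then
$$e_{t+1}\le\frac{8\varepsilon(t+3)}{(t+4)^2}\le\frac{8\varepsilon}{t+5}.$$
This proves the right inequality. ∎

After $\lceil8\varepsilon/\eta\rceil$ steps, which use $O((\varepsilon/\eta)^2)$ passes, the value is within $2\eta$ of $\widetilde\rho(z)$.

## V. A Worked Example

We compute the weights for the robot of the introduction in closed form. The specification is $\mathbf G_{[0,N]}(\mathrm{far}\vee\mathrm{slow})$ with $N\ge8$. Put $\delta=\varepsilon/8$. One sample has predicate values $(-\delta,-\delta)$, and the other $N$ have $(\delta,-2\varepsilon)$. Each measure is given the total budget $\varepsilon$, which the node-wise measures split equally between their two levels.

*Node-wise sparsemax.* The disjunction of [1] is then
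$$Q^+(x)=\max_{p}\bigl[\langle p,x\rangle-\varepsilon\|p\|^2\bigr]+\varepsilon/2,$$
with $p$ in the simplex of $\mathbb R^2$. It returns $-\varepsilon/8$ at the violating sample and $-3\varepsilon/8$ at the others. At the outer minimum, where $\gamma\le2\varepsilon$, the $N$ satisfying samples lie a gap $\varepsilon/4$ below the violating one. Since $N\varepsilon/4\ge\gamma$, the single-node bound gives them the whole weight.

*Sound LSE.* The disjunction is $\frac\varepsilon2\log_2\bigl((4^{x_1/\varepsilon}+4^{x_2/\varepsilon})/2\bigr)$. It returns $-\varepsilon/8$ at the violating sample and
$$-\tfrac{3\varepsilon}8+\tfrac\varepsilon2\log_2(1+2^{-17/4})<-\tfrac\varepsilon8$$
at the others. The violating sample thus has the smallest of the $N+1$ weights.

*Certificate envelope.* Take $M=1$. We look for a solution of (6) with weight $W/2$ on each leaf of the violating sample and weight $u$ on the leaf $\mathrm{far}$ of each other sample. Consider the two certificates that choose $\mathrm{far}$ at every satisfying sample. With coefficient $1/2$ on each and their common threshold $s$, condition (6) reads
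$$2\varepsilon W=s+\delta+\frac{\varepsilon W}2,\qquad2\varepsilon u=s-\delta+\varepsilon u,\qquad W+Nu=1.$$
The solution is $W=(N+4)/(6N+4)$ and $u=5/(6N+4)$. Both certificates choose a largest entry of $y$ at every sample, so they are active. By Theorem 1 this is the gradient.

| Measure | Budget | Weight on the violating sample |
|---|---|---|
| Sound LSE | $\varepsilon$ | less than $1/(N+1)$ |
| Node-wise sparsemax | $\varepsilon$ | $0$ |
| Certificate envelope | $\varepsilon$ | $(N+4)/(6N+4)>1/6$ |

Theorem 2, with $\tau=\delta$, $k=1$ and $\Delta=2\delta$, guarantees a weight of $1/8$.

## VI. Conclusion

Every bounded discrete-time STL specification has a smooth lower bound with budget $\varepsilon$, curvature $1/\varepsilon$ and allocation scale $2\varepsilon$ at the root. This extends the single-node guarantee of [1] to arbitrary nesting and removes the depth from the error. Uniformly over specifications, the budget and the scale are the smallest possible at that curvature.

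The envelope costs more than a node-wise smoothing, which needs only one forward and one reverse pass. Our scheme is iterative, and its finite iterates need not be smooth functions of $z$. They are sound and satisfy the weight bound on the deficient leaves, whereas the bound on the responsible leaves is proved for the exact gradient. When $M_{\mathcal G}>1$, the scheme evaluates a function with curvature bound $M_{\mathcal G}/\varepsilon$, and we do not know whether $1/\varepsilon$ can be attained efficiently for all specifications. All guarantees concern the predicate values. Their effect on the controls depends on the dynamics, and we have not tested the envelope in a trajectory optimizer.

## References

[1] S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, "SparseMax-dSTL: Sound robustness with horizon-independent gradient allocation for temporal logic trajectory optimization," arXiv:2610.23837, 2026.

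[2] O. Maler and D. Ničković, "Monitoring temporal properties of continuous signals," in *FORMATS/FTRTFT*, 2004, pp. 152–166.

[3] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," in *FORMATS*, 2010, pp. 92–106.

[4] Y. V. Pant, H. Abbas, and R. Mangharam, "Smooth operator: Control using the smooth robustness of temporal logic," in *IEEE CCTA*, 2017, pp. 1235–1240.

[5] Y. Gilpin, V. Kurtz, and H. Lin, "A smooth robustness measure of signal temporal logic for symbolic control," *IEEE Control Systems Letters*, vol. 5, no. 1, pp. 241–246, 2021.

[6] S. Welikala, H. Lin, and P. J. Antsaklis, "Smooth robustness measures for symbolic control via signal temporal logic," arXiv:2305.09116, 2023.

[7] N. Mehdipour, C.-I. Vasile, and C. Belta, "Generalized mean robustness for signal temporal logic," *IEEE Transactions on Automatic Control*, vol. 70, no. 3, pp. 1949–1956, 2025.

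[8] S. Uzun and B. Açıkmeşe, "Smooth and exact parameterization of continuous-time signal temporal logic specifications for trajectory optimization," arXiv:2604.04245, 2026.

[9] A. Martins and R. Astudillo, "From softmax to sparsemax: A sparse model of attention and multi-label classification," in *ICML*, 2016, pp. 1614–1623.

[10] A. Mensch and M. Blondel, "Differentiable dynamic programming for structured prediction and attention," in *ICML*, 2018, pp. 3462–3471.

[11] S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, "Specification-aware sparse differentiation: Planning under signal temporal logic with sparsemax robustness," arXiv:2611.29346, 2026.

[12] S. Han, J. Verhagen, and J. Tumova, "Exact smooth reformulations for trajectory optimization under signal temporal logic specifications," arXiv:2511.07375, 2025.

[13] A. Bahari Kordabad, M. H. Mamduhi, and S. Soudjani, "Integer-free control synthesis for signal temporal logic via ranked implicants," arXiv:2610.20969, 2026.

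[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.

[15] M. Simões, A. Themelis, and P. Patrinos, "Lasry–Lions envelopes and nonconvex optimization: A homotopy approach," arXiv:2103.08533, 2021.

[16] A. Böhm and S. J. Wright, "Variable smoothing for weakly convex composite functions," arXiv:2003.07612, 2020.

[17] T. Samakhoana and B. Grimmer, "The optimal smoothings of sublinear functions and convex cones," arXiv:2508.06681, 2025.

[18] T. Ferrère, O. Maler, and D. Ničković, "Trace diagnostics using temporal implicants," in *ATVA*, 2015.

[19] D. Drusvyatskiy, M. Fazel, and S. Roy, "An optimal first order method based on optimal quadratic averaging," arXiv:1604.06543, 2016.

[20] B. Grimmer and D. Li, "Some primal-dual theory for subgradient methods for strongly convex optimization," arXiv:2305.17323, 2023.

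[21] A. Darwiche, "Decomposable negation normal form," *Journal of the ACM*, vol. 48, no. 4, pp. 608–647, 2001.

[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
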